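# A short proof of the Sznajder–Gowda theorem on nondegenerate solutions of affine variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sznajder and Gowda proved that an affine variational inequality has a nondegenerate solution if its matrix is copositive on the underlying polyhedron, a certain polyhedral subset E of the feasible set is nonempty, and the quadratic form of the matrix vanishes on E. In that case E is the solution set. We give a short, self-contained proof of this theorem. A nearest-point argument produces an identity between affine functions, and strict complementarity follows by reading off one coefficient and evaluating at one point. The proof needs no homogenization, recession cones, or auxiliary linear program.

**Key Words.** *Affine variational inequality, nondegenerate solution, strict complementarity, copositive matrix.*

**AMS subject classifications.** 90C33, 90C05

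## 1 Introduction

Strictly complementary, or nondegenerate, solutions underlie error bounds for complementarity problems [5] and the limiting behavior of interior-point methods [4]. It is therefore useful to know which problems have one.

The classical answer is that of Goldman and Tucker [3]: a solvable linear complementarity problem with a skew-symmetric matrix has a nondegenerate solution. Ferris and Pang [2] carried this over to affine variational inequalities (AVIs) with a positive semidefinite matrix whose quadratic form is zero on the feasible set. Sznajder and Gowda ([7], Theorem 11) weakened both conditions. They require copositivity only on the underlying polyhedron, and vanishing only on a nonempty subset E of the feasible set, defined in Section 2. This is the main existence theorem of their paper, and it is Theorem 1 below.

We know of two earlier routes to this theorem. The proof in [7] first treats homogeneous problems by Motzkin's theorem of the alternative. It then embeds the given problem in a homogeneous one, and makes three case distinctions to transfer the hypotheses and recover the solution. A shorter route can be extracted from the proof of Theorem 12 in [7], which is adapted from Lemma 4.6 of [2]. There one sets up an auxiliary linear program, applies the duality theorem, and combines the dual constraints. Copositivity is then used either on the polyhedron or on its recession cone, according to whether one multiplier is positive or zero. Both routes also quote the descriptions of solutions and of nondegenerate solutions by multipliers.

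In this note we work directly with the linear system that defines E. Its last inequality holds with equality throughout, so a separation argument gives that inequality a *positive* multiplier. This places the separating vector in the polyhedron itself, and one substitution finishes the proof. The same separation argument supplies the facts about multipliers, so nothing from the theory of linear inequalities is assumed.

The separation statement, Proposition 1, is not new: it is an affine form of Tucker's theorem [8]. The idea of proving it by discarding the inequalities that can be strict appears in Adler [1] and von Stengel ([9], Theorem 6). Separating a subspace from a simplex is the familiar proof of Stiemke's theorem [6]. Identity (3) below is from [7], and (5) is the counterpart of inequality (15) there. Our contribution is the direct passage from these ingredients to the theorem.

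Section 2 fixes the notation, and Section 3 contains the whole proof. In Section 4 we discuss special cases and the relation to Theorem 12 of [7].

## 2 Preliminaries

Inequalities between vectors are componentwise. For an index set $J$, we write $v_J$ for the corresponding subvector of $v$ and $A_J$ for the corresponding rows of $A$. The coordinate vectors are denoted by $e_j$.

Fix $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, and let $\mathcal K=\{x: Ax\ge b\}$. The normal cone at $x\in\mathcal K$ is

$$\mathcal N_{\mathcal K}(x)=\{v:\langle v,z-x\rangle\le 0\ \text{ for all } z\in\mathcal K\}.$$

A point $x\in\mathcal K$ *solves* $\mathrm{AVI}(M,q,\mathcal K)$ if $-(Mx+q)\in\mathcal N_{\mathcal K}(x)$. It is a *nondegenerate* solution if $-(Mx+q)$ lies in the relative interior $\mathrm{ri}\,\mathcal N_{\mathcal K}(x)$. We write $\mathrm{SOL}(M,q,\mathcal K)$ for the solution set and, following [7], put

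$$\mathrm E(M,q,\mathcal K)=\{x\in\mathcal K:\ Mx+q=A^ty\ \text{ and }\ \langle q,x\rangle\le\langle b,y\rangle\ \text{ for some } y\ge0\}.$$

The matrix $M$ is *copositive on* $\mathcal K$ if $\langle Mx,x\rangle\ge0$ for every $x\in\mathcal K$.

We use one standard fact from convexity: a nonempty closed convex set $C$ in a Euclidean space has a point $w$ of least norm, and

$$\langle w,v\rangle\ge\|w\|^2\quad\text{for all } v\in C. \tag{1}$$

## 3 Existence of a nondegenerate solution

**Theorem 1** (Sznajder and Gowda [7]) *Let $M$ be copositive on $\mathcal K$. Assume that $\mathrm E(M,q,\mathcal K)$ is nonempty and that $\langle Mx,x\rangle=0$ at each of its points. Then*

(i) $\mathrm{SOL}(M,q,\mathcal K)\neq\emptyset$;

(ii) $\mathrm{AVI}(M,q,\mathcal K)$ *has a nondegenerate solution;*

(iii) $\mathrm{SOL}(M,q,\mathcal K)=\mathrm E(M,q,\mathcal K)$.

The separation argument comes first.

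**Proposition 1** *Let $r:\mathbb R^N\to\mathbb R^n$ and $p:\mathbb R^N\to\mathbb R^k$ be affine maps, and suppose that $P=\{z: r(z)=0,\ p(z)\ge0\}$ is nonempty. Then there are $z^*\in P$, $u\in\mathbb R^n$ and $\pi\in\mathbb R^k_+$ such that $\pi+p(z^*)>0$ and*

$$\langle u,r(z)\rangle+\langle\pi,p(z)\rangle=0\quad\text{for all } z\in\mathbb R^N. \tag{2}$$

**Proof.** Choose $z^*\in P$ so that $p(z^*)$ has as many positive components as possible, and let $J=\{j:p_j(z^*)=0\}$. If $J$ is empty, take $u=0$ and $\pi=0$. Otherwise, let $\Delta$ be the convex hull of the vectors $(0,e_j)\in\mathbb R^n\times\mathbb R^J$, $j\in J$.

The affine map $z\mapsto(r(z),p_J(z))$ vanishes at $z^*$, so its range $W$ is a linear subspace. This subspace misses $\Delta$. Indeed, if $z$ were mapped into $\Delta$, then for small $t>0$ the point $z^*+t(z-z^*)$ would lie in $P$ and give $p$ an additional positive component.

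Thus the convex set $\Delta+W$, which is closed because $\Delta$ is compact, has a nonzero point $w=(u,\pi_J)$ of least norm. By (1), the function $\langle w,\cdot\rangle$ is positive on $\Delta+W$. Its value at $(0,e_j)$ is $\pi_j$, so $\pi_J>0$. Being bounded below on a translate of $W$, it vanishes on $W$. This is (2), with $\pi_j=0$ for $j\notin J$. ∎

The following facts about multipliers are well known; for (b), see [2]. We derive them from the proposition to keep the proof self-contained.

**Corollary 1** *Let $x\in\mathcal K$ and $c\in\mathbb R^n$.*

(a) *$-c\in\mathcal N_{\mathcal K}(x)$ if and only if $c=A^ty$ for some $y\ge0$ with $\langle y,Ax-b\rangle=0$.*

(b) *If such a $y$ satisfies $y+Ax-b>0$, then $-c\in\mathrm{ri}\,\mathcal N_{\mathcal K}(x)$.*

**Proof.** (a) Given such a $y$, we have $\langle c,z-x\rangle=\langle y,Az-b\rangle\ge0$ for $z\in\mathcal K$. Conversely, let $-c\in\mathcal N_{\mathcal K}(x)$, and apply Proposition 1 with $r=0$ and $p(z)=(Az-b,\langle c,x-z\rangle)$. Here $x\in P$, and the last component of $p$ vanishes on $P$, so its multiplier is positive. Dividing (2) by it gives $y\ge0$ with $\langle y,Az-b\rangle+\langle c,x-z\rangle=0$ for all $z$. Hence $c=A^ty$ and, taking $z=x$, $\langle y,Ax-b\rangle=0$.

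(b) Let $I=\{i:(Ax-b)_i=0\}$. By (a), the linear map $-(A_I)^t$ sends $\mathbb R^I_+$ onto $\mathcal N_{\mathcal K}(x)$. It sends the interior point $y_I$ to $-c$, and a linear map is open onto its range. ∎

**Proof of Theorem 1.** Put

$$r(x,y)=Mx+q-A^ty,\qquad g(x,y)=\langle b,y\rangle-\langle q,x\rangle,\qquad p(x,y)=\big(y,\ Ax-b,\ g(x,y)\big).$$

The set $P=\{(x,y): r(x,y)=0,\ p(x,y)\ge0\}$ projects onto $\mathrm E(M,q,\mathcal K)$, so it is nonempty. Whenever $r(x,y)=0$, we have

$$\langle y,Ax-b\rangle+g(x,y)=\langle Mx,x\rangle. \tag{3}$$

On $P$ the right side is zero and both terms on the left are nonnegative, so both vanish. By Corollary 1(a), every point of $\mathrm E(M,q,\mathcal K)$ is therefore a solution. Conversely, let $x$ be a solution, and take $y$ from Corollary 1(a) with $c=Mx+q$. Then (3) and copositivity give $g(x,y)\ge0$, so $(x,y)\in P$. This proves (i) and (iii).

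For (ii), take $(x^*,y^*)\in P$, $u$ and $\pi=(\alpha,\beta,\gamma)\ge0$ from Proposition 1. Since $g(x^*,y^*)=0$, we have $\gamma>0$, and we scale $(u,\pi)$ so that $\gamma=1$. Then

$$\alpha+y^*>0,\qquad \beta+Ax^*-b>0,$$

and, for all $x$ and $y$,

$$\langle u,Mx+q-A^ty\rangle+\langle\alpha,y\rangle+\langle\beta,Ax-b\rangle+\langle b,y\rangle-\langle q,x\rangle=0. \tag{4}$$

The coefficient of $y$ in (4) gives $Au-b=\alpha\ge0$, so $u\in\mathcal K$. Setting $(x,y)=(u,0)$ in (4) now gives

$$\langle Mu,u\rangle+\langle\alpha,\beta\rangle=0. \tag{5}$$

By copositivity, $\alpha_i\beta_i=0$ for every $i$. If $\alpha_i=0$ then $y_i^*>0$, and if $\beta_i=0$ then $(Ax^*-b)_i>0$. Hence $y^*+Ax^*-b>0$, and $x^*$ is a nondegenerate solution by Corollary 1(b). ∎

## 4 Further remarks

The inclusion $\mathrm{SOL}(M,q,\mathcal K)\subseteq\mathrm E(M,q,\mathcal K)$ used only copositivity. Theorem 1 therefore applies to every solvable AVI with a skew-symmetric matrix, and $\mathcal K=\mathbb R^n_+$ gives the Goldman–Tucker theorem. It also applies to every solvable AVI that meets the conditions of Ferris and Pang recalled in the Introduction. Neither result was used in the proof.

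Since (iii) is the easy part, one might try to obtain (ii) by quoting Theorem 12 of [7]. As worded in the December 1996 manuscript, that theorem asserts that copositivity on $\mathcal K$ and $\emptyset\ne\mathrm{SOL}(M,q,\mathcal K)=\mathrm E(M,q,\mathcal K)$ imply (ii). These assumptions alone do not suffice.

**Example.** Let

$$A=\begin{bmatrix}-1&0\\1&0\\0&1\end{bmatrix},\qquad b=\begin{pmatrix}0\\-1\\0\end{pmatrix},\qquad M=\begin{bmatrix}0&0\\-1&0\end{bmatrix},\qquad q=\begin{pmatrix}0\\-1\end{pmatrix}.$$

Then $\mathcal K=[-1,0]\times\mathbb R_+$, the polyhedron of the example in Section 7 of [7], and $\langle Mx,x\rangle=-x_1x_2\ge0$ on $\mathcal K$. If $x\in\mathrm E(M,q,\mathcal K)$, the second component of $Mx+q=A^ty$ reads $-1-x_1=y_3\ge0$, so $x_1=-1$. Conversely, at a point of $\mathcal K$ with $x_1=-1$ we have $Mx+q=0$. Such a point is a solution, and so lies in $\mathrm E(M,q,\mathcal K)$. Hence

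$$\mathrm{SOL}(M,q,\mathcal K)=\mathrm E(M,q,\mathcal K)=\{-1\}\times\mathbb R_+ .$$

At each solution the normal cone is a ray or a quadrant, whose relative interior does not contain $0$. Thus no solution is nondegenerate.

**Remark.** The argument given for Theorem 12 in [7] treats a pair $(x,y)\in P$ with $y+Ax-b>0$ as yielding a nondegenerate solution. This requires the pair to be complementary, which fails in the example for $x=(-1,1)$ and $y=(1,1,0)$. Under the hypotheses of Theorem 1, identity (3) makes every pair in $P$ complementary. That argument is then valid, and it is the second route described in the Introduction.
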